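\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\f}[2]{f^{#1}_{[#2]}}

\begin{document}

\title{Geometric Fee Sharing on Permissionless Blockchains: Short Proofs of Propagation and of Sybil Deterrence by Rejection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ersoy, Ren, Erkin and Lagendijk proposed that every node relaying a blockchain transaction keep a fraction $C$ of the remaining fee.
Their main theorem says that, in a 2-connected network, a rational node with less than a fraction $C$ of the informed capacity propagates the transaction and creates no Sybil nodes.
We give a short proof in their reward model, where nodes that already have the transaction keep their paths.
One identity shows that forwarding to all neighbors is a best Sybil-free action against any fixed behavior of the other nodes.
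For Sybil nodes we use their criterion: a relay avoids fake identities if these make rejection of its path more likely.
They infer this increase informally.
We prove it, for paths with any chance of acceptance, when the other nodes relay honestly and ties are random.
A six-node example shows that the theorem becomes false if their criterion is replaced by maximization of expected reward.
\end{abstract}

\section{Introduction}

This paper concerns two requirements on a rule for sharing transaction fees: incentive compatibility and Sybil-proofness.
The first asks that a node be willing to forward a transaction, although each recipient becomes a competitor for the fee.
The second asks that it do so without adding fake identities to the path.

Ersoy et al.\ \cite{ersoy} address both with the following rule.
Given a fee $F>0$ and a constant $C\in(0,1)$, the $i$th identity on a path of length $\ell$ receives
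\begin{equation}\label{eq:fee}
\f{\ell}{i}=\begin{cases}
F\,C(1-C)^{i-1} & \text{for } 1\le i<\ell,\\
F\,(1-C)^{\ell-1} & \text{for } i=\ell.
\end{cases}
\end{equation}
Their Theorem~1 states that, in a 2-connected network, a rational node holding less than a fraction $C$ of the informed capacity propagates without Sybil nodes.
The proof differentiates a reward function, compares the entries of a payoff table with three classes of neighbors, treats later forwarding by a separate condition, and solves a system of inequalities for the shares.

We make three contributions:
1) we replace these four steps by a single identity,
2) we prove the step about the rejection of lengthened paths, which is informal in \cite{ersoy}, and
3) we show that the theorem depends on the notion of rationality used there.

The identity compares the expected reward of a node with its share as a relay.
The reward falls short of that share by a positive fraction, and additional forwarding can only decrease the numerator and increase the denominator.
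This holds for every topology and all fixed actions of the other nodes, with the convention of \cite{ersoy} that nodes already informed keep their paths.

For Sybil nodes, \cite{ersoy} regards a relay as deterred when fake identities increase the chance that its path is rejected.
We keep this criterion.
The inequalities by which \cite{ersoy} formalizes Sybil-proofness are immediate from \eqref{eq:fee}.
To prove that the chance of rejection really increases, we make two conditions explicit: the other nodes relay honestly, and ties are random.
The first is our reading of the premise in \cite{ersoy} that competing paths reach the leader, and the second settles a point left open there.
The step is false if either is dropped.
We do not claim that Sybil nodes are unprofitable in expectation, since this fails for every $C$.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model.
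Section~\ref{sec:main} contains the theorem, its proof and the examples that delimit it.

\section{Related Work}\label{sec:related}

Babaioff et al.\ \cite{babaioff} identified the incentive to withhold Bitcoin transactions and gave a Sybil-proof scheme for forests of regular trees.
The idea of paying the block creator what it could obtain by cloning itself appears in their work.
Abraham et al.\ \cite{solidus} let each sender decide how much of the fee to pass on.
Chen and Li \cite{chenli} analyzed such a market with equal winning probabilities, on trees and on a restricted class of other networks.
Wang et al.\ \cite{wang} used shares that need not add up to the whole fee.
These results concern rules other than \eqref{eq:fee}.

The rule, the theorem, the form of the expected reward and the rejection criterion all come from \cite{ersoy}, which contains the only earlier proof known to us.
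A sequel \cite{sequel} studies rewards that depend on the path length; we were not able to compare with its text.

The principle behind our identity is the familiar one that an average rises when above-average terms are added.
It underlies the Equity Lemma of \cite{ersoy} and the opening example of \cite{chenli}.
We apply it to the final outcome of propagation, so that competition and later forwarding need no separate cases.
Geometric rewards are known to invite fake identities on trees \cite{emek,babaioff}, and \cite{ersoy} has an impossibility result for networks with a cut node.
Our example shows that the attack on \eqref{eq:fee} can remain profitable under 2-connectivity.
No result of these papers is used in our proofs.

\section{Blockchain Model and Notations}\label{sec:model}

We write out the model of \cite[Secs.~III--IV]{ersoy} for one transaction $T$.

\noindent\textbf{Network.}
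The network is a finite undirected graph $G$, in which a client $c$ issues $T$.
Every node $v$ has a capacity $\pi(v)>0$, and $\pi(X)$ is the total capacity of a set $X$.
If $G$ is 2-connected, it stays connected after any one node is deleted.

\noindent\textbf{Participants.}
The \emph{action} of a node specifies the neighbors to which it sends a copy of $T$ once it has $T$, now or later.
It may \emph{pad} each copy by inserting any number of Sybil identities after its own.
These add neither capacity nor connections.
Actions are chosen simultaneously, so a change by one node leaves the other actions fixed.
A node \emph{follows the protocol} if it forwards to all its neighbors and creates no Sybil nodes.

A \emph{route} to $v$ is a path from $c$ to $v$ on which every node forwards to the next.
Its length is the number of identities after $c$, including Sybil identities.
A node is \emph{informed} if it has a route.
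The client has the empty route, which pays no other node.

\noindent\textbf{Leader election.}
The round leader who includes $T$ is drawn from the informed nodes in proportion to capacity, and chooses one of its routes.
Ties are resolved by an order on the paths of $G$.
This order may be fixed or random, and is independent of the actions and of the draw.
We say that \emph{ties are random} if every path from $c$ has a positive probability of preceding all others with the same endpoints.\footnote{This covers nodes that pass on only their best route and resolve ties by ranking their neighbors: compare paths backwards from the endpoint according to these rankings. Independent uniform rankings give random ties.}

We study one informed node $n\neq c$ and use the following notation.
\begin{itemize}
\item $k$: the length of a shortest route to $n$. It does not depend on the action of $n$.
\item $K$: the nodes that already have $T$ from the viewpoint of $n$, including $n$ (written $\mathcal N_K^{n,T}$ in \cite{ersoy}). Rewards are evaluated from this viewpoint. As in the reward formulas of \cite{ersoy}, the nodes of $K$ keep routes that use no copy sent by $n$, whatever $n$ does.
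\item $I$: the set of all informed nodes under the given actions.
\item \emph{Acceptance chance} of a set of copies: the probability that the route chosen by the leader uses one of them.
\end{itemize}

\section{Incentive Mechanism}\label{sec:main}

\noindent\textbf{Fee sharing function.}
Rule \eqref{eq:fee} says that appending an identity to a path splits the last share in the ratio $C:(1-C)$ and leaves the earlier shares unchanged.
In particular, shortest routes pay the leader most.
Every initial part of a shortest route is shortest, so such a route can contain $n$ only at position $k$.
Put
\[
a=F(1-C)^{k-1}.
\]
Without Sybil nodes, $n$ receives $a$ as the leader and $Ca$ as an intermediary, however far $T$ travels afterwards.

\noindent\textbf{Rational nodes.}
Following \cite[Secs.~IV-A and IV-B]{ersoy}, a rational node behaves as follows.
\begin{enumerate}
\item As the leader, it chooses a best-paying route, and appends Sybil nodes only if they raise its total share.
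\item As an intermediary, it does not pad copies if this lowers their acceptance chance (the \emph{rejection criterion}).
\item Among the remaining actions it maximizes its expected reward.
\end{enumerate}
We resolve indifference in favor of the protocol.

\begin{theorem}\label{thm:main}
Let the fee be shared by \eqref{eq:fee} and let $\pi(n)<C\pi(K)$.
For any fixed actions of the other nodes, the following hold.
\begin{enumerate}
\item[(a)] As the leader, $n$ gains nothing from Sybil nodes.
\item[(b)] Padding a set of its copies never raises their acceptance chance.
If $G$ is 2-connected, the other nodes follow the protocol and ties are random, it strictly lowers this chance, unless the chance was already zero.
\item[(c)] Among the actions without padding, forwarding to all neighbors maximizes the expected reward of $n$.
It is strictly better than any such action that leaves a neighbor uninformed.
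It is also strictly better than withholding $T$ whenever the forwarded copies have a positive acceptance chance.
\end{enumerate}
Hence, under the conditions in (b), a rational $n$ propagates $T$ and creates no Sybil nodes.
\end{theorem}

We prove (a) and (b) in Section~\ref{sec:sybil}, and the rest in Section~\ref{sec:ic}.

\subsection{Sybil-Proofness}\label{sec:sybil}

\noindent\textbf{Round leader.}
Each Sybil identity appended by the leader splits a share that the leader already owns.
Its total therefore stays $a$, which proves (a).
In symbols,
\[
\sum_{i=0}^{s}\f{k+s}{k+i}=\f{k}{k}>\f{k+1}{k+1}\qquad(s\ge1).
\]
This gives both of the formal Sybil conditions of \cite{ersoy}.

\noindent\textbf{Intermediary nodes.}
In \cite{ersoy}, the loss of acceptance chance is inferred directly from the last inequality.
The next lemma supplies a proof.

\begin{lemma}[Rejection Lemma]\label{lem:reject}
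Part (b) of Theorem~\ref{thm:main} holds, even if the copies are padded by different positive amounts.
\end{lemma}
\begin{proof}
Call a route \emph{marked} if it uses one of the copies to be padded.
Padding leaves $I$ unchanged and lengthens exactly the marked routes.
For each tie order, a node that chose an unmarked route therefore still chooses it.
This proves the first claim.
For the second, it suffices to find one node whose probability of choosing a marked route drops.

Before padding, let $d(v)$ be the length of a shortest route to $v$, and let $A$ be the set of nodes with a marked shortest route.
If the acceptance chance is positive, then $A\ne\emptyset$, while $c,n\notin A$.
As $G-n$ is connected, it has an edge $uv$ with $v\in A$ and $u\notin A$.
These two nodes forward to each other without padding.
We have $d(u)\le d(v)$, since otherwise a marked shortest route to $v$ would extend to one to $u$.

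Extending a shortest route to $u$ thus gives $v$ an unmarked route of length at most $d(v)+1$.
After padding, every marked route to $v$ has length at least $d(v)+1$.
If $v$ has an unmarked route of length $d(v)$, its probability of choosing a marked route drops from a positive value to $0$.
Otherwise it drops from $1$ to less than $1$.
\end{proof}

\subsection{Incentive Compatibility}\label{sec:ic}

Fix the other actions and the tie order, and suppose that $n$ does not pad.
Let $Z$ be the set of informed nodes whose chosen route uses no copy sent by $n$.
Then $K\subseteq Z\subseteq I$.

\begin{lemma}[Shortfall Lemma]\label{lem:short}
Let $\pi(n)<C\pi(K)$.
Forwarding to additional neighbors never lowers the expected reward $R$ of $n$, and raises it if $I$ or $Z$ changes.
\end{lemma}
\begin{proof}
Node $n$ receives $a$ if it is the leader, $Ca$ if the leader lies in $I\setminus Z$, and nothing otherwise.
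Thus $R=a\bigl(\pi(n)+C\pi(I\setminus Z)\bigr)/\pi(I)$, that is,
\begin{equation}\label{eq:key}
R=Ca-a\cdot\frac{C\pi(Z)-\pi(n)}{\pi(I)}.
\end{equation}
The numerator is positive because $Z\supseteq K$.
Additional forwarding removes no route, and every route it creates uses a copy sent by $n$.
So $I$ can only grow and $Z$ can only shrink, and either change makes the fraction smaller.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:short}, forwarding to all neighbors is optimal among the actions without padding.
If an action leaves a neighbor uninformed, forwarding to all enlarges $I$.
If $n$ withholds $T$, then $Z=I$, so one of these sets changes as soon as some node accepts a copy.
Averaging over the tie order gives (c).

Under the conditions in (b), the rejection criterion permits padding only on copies with acceptance chance zero.
Such padding does not affect the expected reward.
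By (a) and (c), a rational $n$ therefore follows the protocol.
\end{proof}

\noindent\textbf{Remark I.}
The reward function in the Equity Lemma of \cite{ersoy} and all four entries of its Table~I are instances of \eqref{eq:key}.
Since $I$ and $Z$ describe the end of propagation, its permanence condition needs no separate treatment.
The system of inequalities in \cite{ersoy} also explains how \eqref{eq:fee} is determined by design requirements, which is not part of the theorem.

\noindent\textbf{Remark II.}
Node $n$ need not know the other actions.
The weak comparisons hold for each choice of them, and hence under any belief.
A strict comparison persists if $n$ gives positive probability to one situation in which it holds.

\subsection{Discussion}\label{sec:disc}

\noindent\textbf{The rejection criterion.}
An accepted copy pays its sender more when it is padded, and the criterion disregards this gain.
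If ``rational'' is read as maximizing expected reward over all actions, then Theorem~1 of \cite{ersoy} is false.

\begin{proposition}\label{prop:cycle}
For every $C\in(0,1)$ there are a 2-connected network and a node $n$ with $\pi(n)<C\pi(K)$ such that, when the others follow the protocol, one Sybil node gives $n$ a larger expected reward than every Sybil-free action.
This holds for any tie order.
\end{proposition}
\begin{proof}
Take the cycle $c,n,x,y,z,m$ with $K=\{c,n,m\}$.
Choose capacities of total $1$ with $\pi(n)<C\pi(K)$ and $\pi(y)<(1-C)\pi(x)$.
All nodes are informed whatever $n$ does, so its expected income as the leader is constant.
The routes to $x,y,z$ have lengths $2,3,4$ through $n$ and $4,3,2$ through $m$.
Without padding, the expected relay income of $n$ is at most $FC(\pi(x)+\pi(y))$.
With one Sybil node, $x$ still chooses the route through $n$, and this income is $FC(2-C)\pi(x)$, which is larger.
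\end{proof}

The criterion is unnecessary if every neighbor of $n$ has a route of length at most $k+1$ that avoids $n$.
A padded copy then lies on no shortest route, so sending it has the same effect as omitting it.
By (a) and (c), if $\pi(n)<C\pi(K)$, following the protocol then maximizes expected reward over all actions.

\noindent\textbf{The conditions in (b).}
Connectivity alone does not give the strict decrease.
Consider the cycle $c,n,x,y,m$.
If only $m$ withholds $T$, then $x$ and $y$ accept the copy of $n$ however it is padded.
If all nodes forward but ties always favor routes through $n$, then exactly $x$ accepts it, both with one Sybil node and with none.

\section{Conclusion}

In the reward model of \cite{ersoy}, the incentive to propagate follows from identity \eqref{eq:key}, and Sybil nodes of the leader only split its own share.
Two-connectivity is used once, to find an edge at which a padded route loses to a competitor.
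With honest competitors and random ties, this deters intermediaries under the rejection criterion.

\noindent\textbf{Future work and open questions.}
It remains to describe the networks and capacities for which \eqref{eq:fee} also deters intermediaries that maximize expected reward.
Section~\ref{sec:disc} gives one sufficient condition and shows that 2-connectivity is not enough.

\end{document}
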